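# Sharp Limits of Convex Robust Control Design for Positive Systems with Repeated Uncertainty Blocks

Claude

*Autonomous unpublished manuscript*

Abstract— **For positive systems controlled through the diagonal, the structured singular value μ is convex in the control parameter, provided that the full uncertainty blocks are independent. We determine how much of this tractability remains when $d\times d$ blocks may be repeated, for fixed $d\ge2$ and a polytope of nominally stabilizing controls. Ignoring the repetition gives a convex problem that is accurate within a factor $d$. Unless P = NP, no polynomial-time algorithm guarantees a smaller constant, for analysis or for design, even if the blocks are constant and nonnegative. For a fixed number of complex blocks, the threshold for design is exactly $\sqrt d$. This is also the sharp factor by which μ can fail to be convex. We give an example in which a low and a high drug dose are robustly stabilizing but their average is not.**

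## I. Introduction

Computing the structured singular value is NP-hard in general [1], [2], and its real version is hard even to approximate [3]. Positive systems are a notable exception. In [4] it is shown that, for independent full blocks and repeated scalar blocks, their μ equals its scaling upper bound at zero frequency. Building on this, Colombino, Dhingra, Jovanović and Smith [5] prove that μ is convex in a control parameter acting on the diagonal of the state matrix, and they apply the result to drug dosage design. The nominal theory is developed in [6], and geometric programs for more general parameterizations are given in [7].

The structures of [4], [5] do not allow the same unknown *matrix* to act in several places. For general plants, upper and lower bounds for such repeated full blocks are computed in [8], and plants of rank one are solved in [9]. NP-hardness is also known for several problems on polytopes of matrices, including nonnegative ones [10]. These works do not determine how well μ can be approximated or minimized for a positive plant with repeated blocks.

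In this paper we find the exact constants for blocks of size $d\times d$.

- The convex program of [5], applied as if all copies were independent, loses at most a factor $d$ (Theorem 5).
- If the number of blocks is unrestricted and P ≠ NP, no polynomial-time method has a better constant (Theorem 8 and Corollary 9). Approximating μ within 1.01 is NP-hard already for $2\times2$ blocks that each appear twice (Proposition 10).
- For a fixed number of complex blocks, a different convex program achieves any factor above $\sqrt d$. Design within any factor below $\sqrt d$ is NP-hard already for one block (Corollary 6 and Theorem 12).

The main reduction uses the graph test of Samorodnitsky and Trevisan [11], extended to larger alphabets in [12], with the analysis of Håstad and Wigderson [13], [14]. Our contribution there is to turn the test into a positive system, and to show that its soundness holds over all complex contractions with the constant that matches the convex bound.

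### Notation

Inequalities between matrices and the modulus $|X|$ are entrywise. We write $\rho$, $\bar\sigma$ and $\|\cdot\|_F$ for the spectral radius, largest singular value and Frobenius norm. The all-ones vector is $\mathbf 1$, the $d\times d$ all-ones matrix is $J$, and $E_{ab}$ is a matrix unit. A Metzler matrix has nonnegative off-diagonal entries. We often use that $|X|\le Y$ implies $\rho(X)\le\rho(Y)$.

## II. Problem setup and motivating example

### A. One unknown mutation matrix in several tissues

As in [5], consider

$$\dot x=(A-D(u))x+Bq,\qquad p=Cx,\qquad q=\Delta p, \tag{1}$$

where $A$ is Metzler, $B,C\ge0$, and $D(u)=\sum_{i=1}^m u_iD_i$ with $D_i\ge 0$ diagonal. The state lists virus populations and $u_i$ is the constant dose of drug $i$.

Suppose that $d$ mutants live in $r$ tissues, and that their unknown mutation rates are the same in every tissue. The uncertainty then has the form $I_r\otimes\Delta_1$. This motivates the following structure.

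*Assumption 1:* The uncertainty is

$$\Delta=\operatorname{diag}(I_{r_1}\otimes\Delta_1,\dots,I_{r_N}\otimes\Delta_N),\qquad \Delta_\ell\in\mathbb C^{d\times d}. \tag{2}$$

We say that there are $N$ *blocks* and that block $\ell$ has $r_\ell$ *copies*.

*Assumption 2:* The data are rational. The dose lies in a nonempty polytope $\mathcal U$, given by linear inequalities, on which $A-D(u)$ is Hurwitz.

### B. Robustness measures

Let $\mathbf B$ be the set of matrices (2) with $\bar\sigma(\Delta)\le1$, and let $\mathbf B_+$ consist of its real nonnegative elements. With $\hat M(s,u)=C(sI-A+D(u))^{-1}B$, define

$$\mu(u)=\sup_{\omega\in\mathbb R}\max_{\Delta\in\mathbf B}\rho\big(\hat M(\mathrm i\omega,u)\Delta\big),\qquad
\mu_+(u)=\max_{\Delta\in\mathbf B_+}\rho\big(\hat M(0,u)\Delta\big).$$

Then $1/\mu$ is the usual stability margin for complex, or stable linear time-invariant, blocks [8]. The margin for constant nonnegative blocks is $1/\mu_+$, and the margin for constant real blocks lies between the two.

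*Problem 1:* For a fixed factor $\alpha\ge1$:

- **Analysis within $\alpha$:** given $u\in\mathcal U$, compute a number in $[\mu(u),\alpha\mu(u)]$.
- **Design within $\alpha$:** compute $u\in\mathcal U$ with $\mu(u)\le\alpha\inf_{\mathcal U}\mu$.

We also consider both problems with $\mu_+$ in place of $\mu$.

## III. Preliminaries

### A. Independent blocks

Let $\mathbf B^{\rm ind}\supseteq\mathbf B$ and $\mathbf B_+^{\rm ind}\supseteq\mathbf B_+$ be obtained by letting all copies vary independently. For this structure, the convex program of [5] minimizes

$$\bar\mu(u)=\inf_\Theta\bar\sigma\big(\Theta\hat M(0,u)\Theta^{-1}\big),$$

where $\Theta$ is block diagonal, with one positive multiple of $I_d$ for each copy.

*Proposition 1 ([4]):* For $u\in\mathcal U$,

$$\bar\mu(u)=\sup_\omega\max_{\Delta\in\mathbf B^{\rm ind}}\rho\big(\hat M(\mathrm i\omega,u)\Delta\big)=\max_{\Delta\in\mathbf B^{\rm ind}_+}\rho\big(\hat M(0,u)\Delta\big).$$

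### B. Log-convexity

We count the zero function as log-convex. The entries of $\hat M(0,u)$ are log-convex in $u$ [5, proof of Theorem 6]. By Kingman's theorem [15], the spectral radius of a matrix with log-convex entries is log-convex. This gives the following.

*Proposition 2:* For fixed $\Delta\ge0$, the function $f_\Delta(u)=\rho(\hat M(0,u)\Delta)$ is log-convex on $\mathcal U$.

Let $f$ be the maximum of $f_\Delta$ over a given list of rational matrices $\Delta\ge0$. At a rational point, $f$ is a maximum of Perron roots of rational matrices, so it can be evaluated within $1+\varepsilon$ in polynomial time.

Unless $f\equiv0$, the function $|\log f|$ is polynomially bounded on $\mathcal U$. Indeed, $f$ is largest at a vertex. Moreover, if $D(u)\le\beta I$ on $\mathcal U$, then $\hat M(0,u)\ge C(\beta I-A)^{-1}B$, and these matrices have the same zero pattern. The ellipsoid method [16] therefore minimizes $f$ over $\mathcal U$ within $1+\varepsilon$ in polynomial time.

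### C. Two results from complexity theory

A *Label Cover* instance is a bipartite graph on $V\cup W$, with a map $\pi_{vw}:\{1,\dots,L\}\to\{1,\dots,K\}$ for each edge $vw$. A labeling $\lambda$ satisfies this edge if $\pi_{vw}(\lambda(w))=\lambda(v)$. The *value* is the largest fraction of edges satisfied by one labeling.

*Proposition 3 ([17]–[19]):* For every $\delta>0$ there is a polynomial-time reduction from SAT to Label Cover that sends satisfiable formulas to value $1$ and unsatisfiable formulas to value at most $\delta$. The graph is regular on each side, and its degrees, $K$ and $L$ depend only on $\delta$.

*Proposition 4 ([20], [21]):* Fix $m$. Suppose that a polynomial-time algorithm, given any $m$ formulas, outputs a vector in $\{0,1\}^m$ different from the vector indicating which of them are satisfiable. Then P = NP.

## IV. Convex bounds

Let $\mathbf J$ be the matrix (2) with every block equal to $J$, and put $\nu(u)=\rho(\hat M(0,u)\mathbf J)$.

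*Theorem 5:* The functions $\mu_+$, $\bar\mu$ and $\nu$ are log-convex on $\mathcal U$. With $r=\max_\ell r_\ell$,

$$\mu_+\le\mu\le\bar\mu\le\nu\le d\,\mu_+,\qquad \mu\le\sqrt d\,\mu_+,\qquad \bar\mu\le\sqrt r\,\mu_+. \tag{3}$$

In particular, a minimizer of $\bar\mu$ is a design within $d$.

*Proof:* Log-convexity follows from Propositions 1 and 2, since maxima preserve it. The inequality $\mu_+\le\mu$ is immediate, and $\mu\le\bar\mu$ follows from Proposition 1. Every $\Delta\in\mathbf B_+^{\rm ind}$ satisfies $\Delta\le\mathbf J$, so $\bar\mu\le\nu$. Since $\mathbf J/d\in\mathbf B_+$, we have $\nu\le d\mu_+$.

Positivity of the impulse response gives $|\hat M(\mathrm i\omega,u)|\le\hat M(0,u)$. For $\Delta\in\mathbf B$ we have $\bar\sigma(|\Delta_\ell|)\le\|\Delta_\ell\|_F\le\sqrt d$. Hence $|\Delta|/\sqrt d\in\mathbf B_+$, and $\mu\le\sqrt d\,\mu_+$.

Finally, let $\Delta'\in\mathbf B_+^{\rm ind}$ attain $\bar\mu(u)$, and let $x\ge0$ be a Perron vector of $\hat M(0,u)\Delta'$, partitioned by copies. Replace each copy $\Delta'_j$ by $\Delta''_j=\Delta'_jx_jx_j^T/\|x_j\|^2$, or by zero if $x_j=0$. This preserves the eigenvalue equation and gives $\|\Delta''_j\|_F\le1$. Let $\Delta_\ell$ be the entrywise root mean square of the $\Delta''_j$ over the copies of block $\ell$. Then $\|\Delta_\ell\|_F\le1$, so $\Delta\in\mathbf B_+$. As $\Delta''\le\sqrt r\,\Delta$, the last inequality follows. ■

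*Corollary 6:* Fix $d$ and $\varepsilon>0$. Analysis and design within $d+\varepsilon$ take polynomial time, for $\mu$ and for $\mu_+$. If $N$ is also fixed, the factor improves to $\sqrt d+\varepsilon$ for $\mu$ and to $1+\varepsilon$ for $\mu_+$.

*Proof:* For the first claim, evaluate or minimize $\nu$ as in Section III-B.

For the second, take a small rational $\eta>0$. Let $f$ be the maximum of $f_\Delta$ over all $\Delta\in(1+\eta)\mathbf B_+$ with entries in $(\eta/d)\mathbb Z$. Their number depends only on $N,d,\eta$. Rounding the entries of a block up to this grid increases its norm by at most $\eta$. Thus $\mu_+\le f\le(1+\eta)\mu_+$, and (3) gives $\mu\le\sqrt d\,f\le(1+\eta)\sqrt d\,\mu$. It remains to evaluate or minimize $f$. ■

## V. The factor $d$ cannot be improved

### A. Realizing polynomials by positive systems

*Proposition 7:* Let $P_1,\dots,P_h$ be nonconstant homogeneous polynomials in the entries of $\Delta_1,\dots,\Delta_N$, given as lists of monomials with positive rational coefficients. Let $P=\prod_iP_i$ have degree $k$. One can construct in polynomial time a system (1), with $A=0$ and $D(u)=uI$, such that for $u>0$,

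$$\mu(u)=\frac1u\max_{\mathbf B}|P|^{1/k},\qquad \mu_+(u)=\frac1u\max_{\mathbf B_+}P^{1/k}.$$

Each block has one copy for each occurrence of one of its entries in the lists.

*Proof:* For each monomial $c\,z_1\cdots z_n$ of $P_i$, introduce a chain of states

$$\dot x_1=-ux_1+c\,y_{i-1},\qquad \dot x_{l+1}=-ux_{l+1}+z_lx_l\quad(1\le l<n).$$

Here $y_i$ is the sum of $z_nx_n$ over the chains of $P_i$, and $y_0=y_h$. If $z_l$ is entry $(a,b)$ of $\Delta_\ell$, we obtain $z_lx_l$ by feeding $e_bx_l$ into a new copy of $\Delta_\ell$ and reading output $a$. This defines $B,C\ge0$ with $\dot x=-ux+B\Delta Cx$.

An eigenvector of $B\Delta C$ with eigenvalue $\xi\ne0$ is determined by its signals $y_i$. These are constrained exactly by $y_i=\xi^{-\deg P_i}P_i(\Delta)\,y_{i-1}$. A nonzero solution exists if and only if $\xi^k=P(\Delta)$. Since $\hat M(s,u)=CB/(s+u)$, we obtain $\rho(\hat M(s,u)\Delta)=|P(\Delta)|^{1/k}/|s+u|$. ■

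### B. Hardness of analysis

We can now prove the main result.

*Theorem 8:* Fix $d\ge2$ and $1\le\alpha<d$. There are an integer $\kappa$ and a polynomial-time map from formulas to systems (1), with $A=0$ and $D(u)=uI$, such that:

1) if the formula is satisfiable, then $\alpha<\mu_+(1)\le\mu(1)\le\kappa$;
2) if it is unsatisfiable, then $\mu_+(1)\le\mu(1)\le1$.

The number of copies of each block is bounded in terms of $d$ and $\alpha$. Hence analysis within $\alpha$ is NP-hard for $\mu$, for $\mu_+$, and for every quantity between them.

*Proof:* Let $t\ge2$ be an integer, to be chosen at the end. Put $Q=d^2$ and $k=t^2+2t$. Apply Proposition 3 with $\delta$ so small that

$$Q^k\sqrt{t\delta}\le d^{\,2t-t^2}. \tag{4}$$

*Step 1: the polynomial.* Number the entries of a $d\times d$ matrix by $\mathbb Z_Q$. Introduce a block $\Delta_{v,f}$ for each $v\in V$ and $f\in\mathbb Z_Q^K$. Introduce a block $\Delta_{w,g}$ for each $w\in W$ and each $g\in\mathbb Z_Q^L$ with $g(1)=0$. For $a\in\mathbb Z_Q$ and arbitrary $f,g$, set

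$$z_a(v,f)=(\Delta_{v,f})_a,\qquad z_a(w,g)=(\Delta_{w,\,g-g(1)\mathbf 1})_{a-g(1)}.$$

Then

$$z_a(w,g+\mathbf 1)=z_{a-1}(w,g). \tag{5}$$

Choose $v\in V$ uniformly. Then make the following independent choices for $1\le i,j\le t$:

- a uniform neighbor $w_j$ of $v$;
- uniform vectors $f_i\in\mathbb Z_Q^K$ and $g_j\in\mathbb Z_Q^L$;
- a vector $n_{ij}\in\mathbb Z_Q^L$ whose coordinates are independently set to zero with probability $1-1/t$, and drawn uniformly otherwise.

Put $h_{ij}=f_i\circ\pi_{vw_j}+g_j+n_{ij}$ and

$$P=\mathbb E\sum_{a,b\in\mathbb Z_Q^t}\ \prod_i z_{a_i}(v,f_i)\prod_j z_{b_j}(w_j,g_j)\prod_{i,j}z_{a_i+b_j}(w_j,h_{ij}). \tag{6}$$

This polynomial is homogeneous of degree $k$ and has positive rational coefficients. Each $v$ contributes a bounded number of monomials, and each block occurs a bounded number of times. On $\mathbf B$ all entries have modulus at most one, so $|P|\le Q^{2t}\le d^k$.

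*Step 2: satisfiable formulas.* Let $\lambda$ satisfy every edge. Take $\Delta_{v,f}$ to be the matrix unit at position $f(\lambda(v))$, and $\Delta_{w,g}$ the matrix unit at position $g(\lambda(w))$. For every $g$, the variable $z_a(w,g)$ is then the indicator of $a=g(\lambda(w))$.

With probability at least $(1-1/t)^{t^2}$, all the $n_{ij}(\lambda(w_j))$ vanish. In that event the term of (6) with $a_i=f_i(\lambda(v))$ and $b_j=g_j(\lambda(w_j))$ equals one. Therefore

$$\max_{\mathbf B_+}P^{1/k}\ge1-1/t. \tag{7}$$

*Step 3: expansion for unsatisfiable formulas.* Fix any $\Delta\in\mathbf B$. Let $\zeta=e^{2\pi\mathrm i/Q}$ and $\phi_c=\sum_a\zeta^{ca}z_a$. We have $|\phi_c|\le Q$. Since $\phi_0=\mathbf 1^T\Delta_\ell\mathbf 1$ for the block concerned, we also have $|\phi_0|\le d$.

Substitute $z_a=Q^{-1}\sum_c\zeta^{-ca}\phi_c$ in the last product of (6) and sum over $a,b$. This gives

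$$P=Q^{-t^2}\sum_{c\in\mathbb Z_Q^{t\times t}}T_c,\qquad
T_c=\mathbb E\prod_i\phi_{-c_{i\bullet}}(v,f_i)\prod_j\phi_{-c_{\bullet j}}(w_j,g_j)\prod_{i,j}\phi_{c_{ij}}(w_j,h_{ij}),$$

where $c_{i\bullet}$ and $c_{\bullet j}$ are the row and column sums. Thus $|T_0|\le d^k$. We claim that

$$|T_c|\le Q^k\sqrt{t\delta}\qquad(c\ne0). \tag{8}$$

Given (8) and (4), we get $|P|\le 2d^{\,2t-t^2}$, that is,

$$\max_{\mathbf B}|P|^{1/k}\le2^{1/k}d^{-(t-2)/(t+2)}. \tag{9}$$

*Step 4: proof of (8).* By symmetry assume $c_{11}\ne0$. Let $\mathcal R$ collect all random choices except $w_1,f_1,g_1,n_{11}$. Divide each of the $k$ factors of $T_c$ by $Q$, and group them as follows.

- The factor indexed by $(1,1)$ is $Z(h_{11})$, where the function $Z=\phi_{c_{11}}(w_1,\cdot)/Q$ depends only on $w_1$.
- The factors at $(w_1,g_1)$ and at $(w_1,h_{i1})$, $i\ge2$, have product $Y(g_1)$. The function $Y$ depends only on $\mathcal R$ and $w_1$.
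- The remaining factors have product $X(f_1)$. The function $X$ depends only on $\mathcal R$.

All three functions are bounded by one in modulus. Write $Z(g)=\sum_\beta Z_\beta\zeta^{\beta\cdot g}$, and similarly for $X$ and $Y$. By Parseval's identity, the squared moduli of each family of coefficients sum to at most one.

Let $|\beta|$ be the size of the support of $\beta$. Define $\pi\beta\in\mathbb Z_Q^K$ by summing $\beta$ over each fiber of $\pi_{vw_1}$. Averaging over $f_1,g_1,n_{11}$ gives

$$Q^{-k}T_c=\mathbb E_{\mathcal R,w_1}\sum_\beta X_{-\pi\beta}\,Y_{-\beta}\,Z_\beta\,(1-1/t)^{|\beta|}.$$

By (5), $Z(g+\mathbf 1)=\zeta^{c_{11}}Z(g)$. Hence $Z_\beta\ne0$ forces $\sum_l\beta(l)=c_{11}\ne0$, and so $\beta\ne0$ and $\pi\beta\ne0$. The Cauchy–Schwarz inequality and the bound $(1-1/t)^{2|\beta|}\le t/|\beta|$ now give

$$Q^{-2k}|T_c|^2\le t\ \mathbb E_{\mathcal R,w_1}\sum_{\beta:\,\pi\beta\ne0}\frac{|X_{-\pi\beta}|^2|Z_\beta|^2}{|\beta|}. \tag{10}$$

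Define a random labeling, independently at each vertex. A vertex $w$ picks $\beta$ with probability $|Z_\beta|^2$, using its own function $Z$, and takes a uniform element of the support of $\beta$. A vertex $v$ draws $\mathcal R$ conditionally on $v$, picks $\theta$ with probability $|X_{-\theta}|^2$, and takes any element of the support of $\theta$. If nothing is picked, or the support is empty, the label is arbitrary.

If $\theta=\pi\beta\ne0$, the label of $v$ has a preimage in the support of $\beta$. The edge is then satisfied with probability at least $1/|\beta|$. Since $vw_1$ is a uniform edge, the expectation in (10) is at most the value of the instance, which is at most $\delta$. This proves (8).

*Step 5: normalization.* The ratio of the right sides of (7) and (9) tends to $d$ as $t\to\infty$. Choose $t$ and a rational $\gamma$ with

$$2^{1/k}d^{-(t-2)/(t+2)}\le\gamma<(1-1/t)/\alpha.$$

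Apply Proposition 7 to $P$ and divide $B$ by $\gamma$. Both claims follow, with $\kappa=\lceil d/\gamma\rceil$. ■

### C. Hardness of design

A design algorithm need not report the value of μ at its output, so design requires a separate argument.

*Corollary 9:* Fix $d\ge2$ and $1\le\alpha_0<d$. Unless P = NP, design within $\alpha_0$ is impossible in polynomial time, for $\mu$ and for $\mu_+$. This holds even if $\mathcal U$ is given by lower bounds on the doses and one budget constraint.

*Proof:* Choose $\alpha\in(\alpha_0,d)$, take $\kappa$ from Theorem 8, and fix $m$ with $1+\kappa/m<\alpha/\alpha_0$. Given $m$ formulas, place their $m$ systems side by side, with disjoint blocks and with drug $i$ acting only on system $i$. Then $\mu(u)=\max_i\mu^{(i)}(1)/u_i$, and likewise for $\mu_+$. Let

$$\mathcal U=\{u:\ u\ge\mathbf 1,\ \mathbf 1^Tu\le m+\kappa\}.$$

Suppose that formula $i$ is the only satisfiable one. Giving dose $\kappa$ to system $i$ and dose $1$ to the others achieves $\mu\le1$. A design within $\alpha_0$ therefore satisfies $\mu_+(u)\le\alpha_0$. Hence $u_i>\alpha/\alpha_0>1+\kappa/m$, so $u_i$ is not a smallest coordinate.

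On arbitrary formulas, run the design algorithm and let $j$ index a smallest coordinate of its output. We have shown that the satisfiability vector cannot be $e_j$. Proposition 4 gives P = NP. ■

### D. Two copies suffice for hardness

By (3), $\bar\mu$ is exact if $d=1$ or $r=1$. The first remaining case is already hard.

*Proposition 10:* For $d=2$ and two copies of each block, analysis within $1.01$ is NP-hard, for $\mu$ and for $\mu_+$.

*Proof:* Take a graph with $n$ vertices, none isolated, and $e$ edges. Put $R=10^4$. For each edge and each $b\in\{0,1\}$, introduce $R$ blocks of color $b$. Assign entry $(1,1)$ of these blocks to one endpoint of the edge and entry $(2,1)$ to the other. Let $m_{i,b}$ be the product of all entries of color $b$ assigned to vertex $i$. Apply Proposition 7 to $P_i=m_{i,0}+m_{i,1}$. Every block has two copies, and $k=2Re$.

The product $P$ has one monomial for each 2-coloring of the vertices. In this monomial, a cut edge contributes one entry from each of its blocks. An uncut edge contributes $R$ products of two entries of one column, each of modulus at most $1/2$. For any one monomial, nonnegative blocks attain all these bounds at once. If $c$ is the least number of uncut edges, then

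$$2^{-Rc}\le\mu_+(1)^k\le\mu(1)^k\le2^{\,n-Rc}.$$

Analysis within $1.01$ thus places $c$ in an interval of length at most $n/R+2e\log_21.01<0.029\,e$. The maximum cut $e-c$ is at least $e/2$, so its size is approximated with ratio $0.942>16/17$. This is NP-hard [14]. ■

*Remark 1:* Even without complexity assumptions, the richer scalings $S\otimes I_d$ of [8] do not improve the factor $d$. Realize $\dot x=-x+\Delta_1^Tx$ with one copy for each entry, so that $r=d^2$, $\hat M(0)=CB$ and $\mu=1$. The matrix $U=\sum_{a,b}E_{ab}\otimes E_{ba}$ is unitary, and $I_r\otimes U$ commutes with $S\otimes I_d\otimes I_d$. Hence every scaled norm of $CB$ is at least

$$\rho\big((CB\otimes I_d)(I_r\otimes U)\big)=\rho\Big(\sum_{a,b}E_{ba}\otimes E_{ba}\Big)=d.$$

This is the classical lower bound on the completely bounded norm of transposition [22].

*Remark 2:* The threshold extends to other norms on $\mathbb C^{a\times b}$. Suppose the norm is invariant under row and column permutations, dominates the modulus of every entry, and equals one on matrix units. Let $\tau$ be the norm of the all-ones matrix. Then $\mu\le\nu\le\tau\mu_+$, because $|\Delta|\le\mathbf J$ and $\mathbf J/\tau\in\mathbf B_+$. With $Q=ab$, averaging a block over permutations gives $|\phi_0|\le Q/\tau$. The main term in Step 3 is then at most $Q^{2t}\tau^{-k}$. Taking $\delta$ correspondingly small shows that analysis within any $1\le\alpha<\tau$ is NP-hard.

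## VI. Loss of convexity with a single block

For fixed $N$ and $d$, Corollary 6 minimizes $\mu_+$ to any accuracy. We now show that the further loss of $\sqrt d$ for $\mu$ is unavoidable. We use a positive system with a cyclic symmetry, whose Fourier modes have gains that can cancel.

Let $S$ be the $d\times d$ cyclic shift, and index rows and columns by $\mathbb Z_d$. For a scalar dose $u\in[1,3]$, put

$$G_\beta(s,u)=\frac{I}{s+u}+\frac{J-I}{s+\beta},\qquad T(\Delta_1)=\frac1d\sum_{a,b\in\mathbb Z_d}(\Delta_1)_{ab}\,S^{ab}.$$

Let $\Sigma_k$ be the positive feedback ring formed by $G_1$, $G_3$ and $k\ge1$ stages with transfer matrix $T(\Delta_1)/(s+1)$.

With input $y$, realize $G_\beta$ by $\dot x'=-ux'+y$ and $\dot x''=-\beta x''+y$, with output $x'+(J-I)x''$. Realize an uncertain stage by $\dot x=-x+T(\Delta_1)y$, with output $x$, using one copy of $\Delta_1$ for each product $(\Delta_1)_{ab}\,y_i$. Then $\Sigma_k$ has the form (1) with $N=1$. Setting $\Delta_1=0$ cuts the ring, so $A-D(u)$ is Hurwitz.

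*Proposition 11:* For $\Sigma_k$ and $u\in[1,3]$,

$$\mu(u)=\max\left\{\left[\Big(\frac1u+d-1\Big)\Big(\frac1u+\frac{d-1}3\Big)\right]^{1/k},\ \sqrt d\left[\frac{(u-1)(3-u)}{3u^2}\right]^{1/k}\right\}. \tag{11}$$

*Proof:* All stages are circulant, so the Fourier basis diagonalizes them. Let $\zeta=e^{2\pi\mathrm i/d}$. On mode $l$, the eigenvalue of $T(\Delta_1)$ is $t_l=d^{-1}\sum_{a,b}(\Delta_1)_{ab}\zeta^{abl}$. The eigenvalues of $G_3G_1$ are

$$g_0=\Big(\frac1{s+u}+\frac{d-1}{s+1}\Big)\Big(\frac1{s+u}+\frac{d-1}{s+3}\Big),\qquad
g_l=\frac{(u-1)(u-3)}{(s+u)^2(s+1)(s+3)}\quad(l\ne0).$$

The determinant $\det(I-\xi\hat M\Delta)$ is the ratio of the characteristic polynomials with uncertainty $\xi\Delta$ and with no uncertainty. It therefore equals the return difference of the ring:

$$\det(I-\xi\hat M\Delta)=\prod_l\Big(1-\frac{\xi^kg_l\,t_l^k}{(s+1)^k}\Big).$$

Hence $\rho(\hat M\Delta)=\max_l|g_l|^{1/k}|t_l|/|s+1|$. On the imaginary axis, each term is largest at $s=0$.

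On $\mathbf B$ we have $|t_0|\le1$, with equality at $\Delta_1=I$. We also have $|t_l|\le\|\Delta_1\|_F\le\sqrt d$. Equality holds for $l=1$ at the unitary matrix $(\Delta_1)_{ab}=\zeta^{-ab}/\sqrt d$. This gives (11). ■

*Theorem 12:* Fix $d\ge2$ and $1\le\alpha<\sqrt d$.

1) For every system (1), all $u,u'\in\mathcal U$ and $0<\theta<1$,
$$\mu(\theta u+(1-\theta)u')\le\sqrt d\ \mu(u)^\theta\mu(u')^{1-\theta}.$$
2) There is a system with one drug and one repeated block for which $\mu(2)>\alpha\max\{\mu(1),\mu(3)\}$. For this system, no quasiconvex function $f$ satisfies $\mu\le f\le\alpha\mu$.
3) Design within $\alpha$ is NP-hard for $\mu$, even if $N=1$ and $\mathcal U$ is a box intersected with one budget equation.

*Proof:* Claim 1 follows from $\mu_+\le\mu\le\sqrt d\,\mu_+$ and the log-convexity of $\mu_+$. For claim 2, use $\Sigma_k$. By (11), $\mu(1),\mu(3)\to1$ and $\mu(2)\to\sqrt d$ as $k\to\infty$.

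For claim 3 we reduce from the NP-complete problem Partition [23]. Given positive integers $c_1,\dots,c_m$ with sum $c$, it asks for signs $\epsilon_i=\pm1$ with $\sum_ic_i\epsilon_i=0$. Choose $k=O(1+\log c)$ such that $(27d^2c)^{1/k}<\sqrt d/\alpha$. Place $m$ systems $\Sigma_k$ side by side, all with the same block, and let drug $i$ act on system $i$. Then $\mu(u)$ is the maximum of (11) over the coordinates of $u$. Take the nonempty polytope

$$\mathcal U=\Big\{u\in[1,3]^m:\ \sum_ic_iu_i=2c\Big\}.$$

If a partition exists, the dose $u_i=2+\epsilon_i$ achieves $\mu\le d^{2/k}$. On the other hand, if some $u_i$ has distance at least $1/c$ from $\{1,3\}$, then (11) gives

$$\mu(u)\ge\sqrt d\,(27c)^{-1/k}>\alpha\,d^{2/k}.$$

So when a partition exists, every design within $\alpha$ satisfies $|u_i-2-\epsilon'_i|<1/c$ for some signs $\epsilon'_i$. The integer $\sum_ic_i\epsilon'_i$ then has modulus less than one, so it is zero. Rounding the design and checking the result therefore decides Partition. ■

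## VII. Numerical example

Take $d=2$ and $k=21$, so that $\Sigma_k$ has 50 states, one drug and one repeated $2\times2$ block. Formula (11) gives the following values.

| Dose $u$ | 1 | 2 | 3 |
|---|---|---|---|
| $\mu(u)$ | $(8/3)^{1/21}\approx1.048$ | $\sqrt2\cdot12^{-1/21}\approx1.256$ | $(8/9)^{1/21}\approx0.994$ |

Doses 1 and 3 thus stabilize the system for every constant or stable linear time-invariant block of norm at most $0.9$. Dose 2 fails for the constant real block

$$\Delta_1=-\frac{0.9}{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}.$$

Indeed, the loop gain of mode $1$ equals $(0.9\sqrt2)^{21}/12>13$ at $s=0$ and tends to zero as $s\to+\infty$. The closed loop therefore has a positive real pole. The set of robustly stabilizing doses is disconnected, so no homeomorphic change of the dose variable makes it convex.

## VIII. Conclusion and Outlook

With repeated $d\times d$ blocks, the convex program of [5] is accurate within a factor $d$, and no polynomial-time method has a better constant unless P = NP. For a fixed number of complex blocks, the corresponding threshold for design is $\sqrt d$.

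Both thresholds allow many copies of each block. For a prescribed number $r$ of copies, with $d,r\ge2$ and the number of blocks unrestricted, our results place the threshold for analysis between $1.01$ and $\min\{d,\sqrt r\}$. We have not determined its exact value.
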